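# Secrecy as a lossy flow: the secret key capacity of erasure networks with feedback, deterministic relays and known taps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the secret key capacity of an arbitrary erasure network with public state feedback, when only the source has private randomness and the eavesdropper overhears a known set of channels, possibly all of them. With point-to-point edges, the capacity is a generalized maximum flow, in which each edge multiplies the flow by a gain. With wireless broadcast channels, it is given by a linear program (LP) and by an equivalent cut formula. Under the same assumptions, a polynomial-size LP for point-to-point networks achieves at least a fraction $(1+\sqrt{1-\delta})/2$ of the secret message capacity, where $\delta$ is the largest legitimate erasure probability. In contrast, if $k$ of the $N$ edges are tapped at unknown locations and $k$ is part of the input, both capacities are NP-hard to approximate within a factor $2^{N^{1-\eta}}$, for every $\eta>0$.

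## I. Introduction

Alice and Bob communicate through a network of packet erasure channels, in which every reception is publicly acknowledged. An eavesdropper, Eve, overhears each transmission with a probability that depends on the channel, and acknowledges nothing. Alice is the only node that can generate randomness.

Papadopoulos, Czap and Fragouli [1] sought to describe secrecy in this model by flows, in the way that the max-flow LP describes ordinary capacity. Their LPs give achievable rates, but have no converse for general networks. Their LP for several tapped edges also grows exponentially with the number of taps.

We show that an exact flow description exists for secret keys whenever the tapped channels are known. This includes the case where Eve overhears the entire network. Give an edge with erasure probabilities $\delta$ (for its receiver) and $\delta_E$ (for Eve) the input capacity $1-\delta\delta_E$ and the gain

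$$\gamma=\frac{\delta_E(1-\delta)}{1-\delta\delta_E}.$$

The secret key capacity is then the largest flow that can arrive at Bob, when every edge multiplies the flow entering it by its gain. This follows from a max-flow min-cut theorem (Theorem 1) that allows cycles, wireless broadcast and simultaneous keys for all nodes. The converse holds for arbitrary codes, even with unlimited public discussion.

We draw three further results from this theorem and its proof. In all of them, only Alice has randomness.

- For point-to-point networks with known taps, a polynomial-size LP achieves more than 97% of the secret *message* capacity if the legitimate erasure probabilities are at most $0.1$, and more than half of it always (Theorem 2).
- The cut formula extends to non-interfering deterministic broadcast channels with public state, overheard through arbitrary known channels. Without state, it is also the secret message capacity (Theorem 3).
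- For $k$ taps at unknown locations, with $k$ part of the input, no polynomial-time computable LP comes within a factor $2^{N^{1-\eta}}$ of capacity on all $N$-edge networks, unless P = NP (Theorem 4).

We do not determine the exact secret message capacity when the legitimate channels are lossy, and we do not treat relays that have private randomness.

Section II discusses earlier work and Section III gives the model. Section IV contains the schemes and theorems, and Section V works out examples. The longer proofs are in the Appendix.

## II. Related Work

For erasure channels with feedback, the secret message capacity is known for a single edge [3]. With one tapped edge, it is known for the parallel-edge, V and triangle networks [4]. For arbitrary networks of identical edges, [5] gives bounds that meet in special cases.

The closest work is [2], which solves the line network with one or all edges tapped, and which also allows relay randomness. It identifies $\gamma$ as the key obtained per unit of randomness on one edge. On a fully tapped line with deterministic relays, our message LP is the LP of [2]. Our converse tracks a conditional entropy from slot to slot, as those of [2], [3] do. The new step is a single parameter per channel that controls all cuts at once, and this is what handles arbitrary topologies.

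For error-free unit edges and $k$ taps, the capacity is the min-cut minus $k$ [6]. With unequal capacities, computing it exactly is NP-hard [7]. With relay randomness, it is as hard as multiple-unicast network coding [8]. Cai and Hayashi [9] solve layered error-free networks with deterministic relays, where secrecy also decays multiplicatively.

Without secrecy, the capacities of wireless erasure networks and of deterministic broadcast networks are given in [10], [11]. Secrecy bounds for such networks, without feedback and not tight in general, appear in [12], [13].

We borrow opportunistic forwarding from [14], distributed hashing from [15], and polymatroidal flows from [16], [17]. Our hardness reduction is in the style of those for length-bounded cuts [19].

## III. System Model and Notation

A network has a node set $\mathcal V$, containing Alice $s$ and Bob $d$, and a set $\mathcal G$ of $N$ channels. Channel $g$ has transmitter $u(g)$, and $O_v$ is the set of channels on which $v$ transmits. Cycles and parallel channels are allowed. A packet is a vector in $\mathbb F_q^L$, and we measure entropy in packets.

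In each of $n$ slots, each channel carries one packet. A random set $J\subseteq\mathcal V\setminus\{u(g)\}$ receives it, and Eve either overhears it or misses it. These two outcomes have an arbitrary known joint law. They are drawn afresh for each slot and channel, independently of everything else. The set $J$ is then announced to all nodes and to Eve. We write

$$a_g=\Pr\{\text{Eve overhears}\},\qquad \beta_g(J)=\Pr\{\text{exactly }J\text{ receives, Eve misses}\},$$

$$b_g(T)=\sum_{J:\,J\cap T\neq\emptyset}\beta_g(J).$$

An untapped channel has $a_g=0$.

A *point-to-point* network is the model of [1]. Each channel is an edge $g=(u,v)$, erased at $v$ with probability $\delta_g<1$ and, independently, at Eve with probability $\delta_{gE}$. We write $I_v$ for the edges entering $v$, and

$$\gamma_g=\frac{\delta_{gE}(1-\delta_g)}{1-\delta_g\delta_{gE}},\qquad\text{so that}\qquad 1-\gamma_g=\frac{1-\delta_{gE}}{1-\delta_g\delta_{gE}}.$$

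Alice has unlimited private randomness. Every other node, including Bob, is *deterministic*: what it sends is a function of its past receptions and of the public information. Eve's view $E$ consists of the public information, her own erasure pattern and the packets she overhears.

**Definition.** Rates $(R_v)_{v\ne s}$ are *achievable* if, for every $\epsilon>0$ and all large $n$, there is a code with the following properties. Alice computes keys $K_v\in\mathcal K_v$ with $\log|\mathcal K_v|\ge n(R_v-\epsilon)$. With probability at least $1-\epsilon$, every node $v$ recovers $K_v$. Finally,

$$\sum_{v\neq s}\log|\mathcal K_v|-H\big((K_v)_{v\ne s}\mid E\big)<\epsilon .$$

The secret key capacity $C_{SK}$ is the largest achievable $R_d$. The secret message capacity $C_{SM}$ is defined in the same way, except that $K_d$ is a uniform message $W$ given to Alice in advance. Hence $C_{SM}\le C_{SK}$.

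*Public discussion* means that nodes may also broadcast finite messages to all nodes and to Eve, at no cost, between slots. We allow it only where we say so.

## IV. Hash-and-Forward Algorithm

*Broad approach.* Every node keeps a buffer of packets that are known to Alice. All buffered packets in the network are jointly uniform and independent of Eve's view. A node transmits a batch from its buffer, sending each packet once, and uses the feedback to group the packets by the set $J$ that received them. Each group is hashed down to slightly less than the number of packets that Eve is expected to have missed. The hashed packets are again secret. Each one is placed in exactly one buffer, either that of a node in $J$ or that of the transmitter.

### A. Scheme Description and Algo 1 LP

*Time-sharing constraints.* Channel $g$ is used in a fraction $\tau_g\le 1$ of the slots.

*Delivery constraints.* Group $J$ yields secret packets at rate $\tau_g\beta_g(J)$. Of these, node $v\in J$ takes rate $f_{gJv}$, and the rest return to the transmitter.

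*Conservation constraints.* What a node takes in must cover its own key, what it passes on, and what it loses to Eve. The loss on channel $g$ is $a_g\tau_g$.

> **Algo 1: LP for secret keys.** Maximize $R_d$ over nonnegative $R_v,\tau_g,f_{gJv}$, subject to
>
> $$\forall g:\quad \tau_g\le1, \tag{1}$$
>
> $$\forall g,J:\quad \sum_{v\in J}f_{gJv}\le\tau_g\beta_g(J), \tag{2}$$
>
> $$\forall v\ne s:\quad \sum_{g}\sum_{J\ni v}f_{gJv}\ \ge\ R_v+\sum_{g\in O_v}\Big(a_g\tau_g+\sum_{J}\sum_{w\in J}f_{gJw}\Big). \tag{3}$$

**Theorem 1.** *Consider any erasure network with feedback, with known taps and with randomness only at Alice. For nonnegative rates $(R_v)$, the following are equivalent.*

*(a) The rates are achievable.*

*(b) The rates are achievable with public discussion.*

*(c) There is $\tau\in[0,1]^{\mathcal G}$ such that every $T\subseteq\mathcal V\setminus\{s\}$ satisfies*

$$\sum_{v\in T}R_v\ \le\sum_{g:\,u(g)\notin T}\tau_g\,b_g(T)\ -\sum_{g:\,u(g)\in T}\tau_g\,a_g. \tag{4}$$

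*(d) The rates extend to a solution of (1)–(3).*

*In particular, $C_{SK}$ is the optimum of Algo 1. Linear codes achieve it, for every packet size.*

**Corollary 1.** *If the network is also point-to-point, then $C_{SK}$ is the largest $R$ for which some $x$ with $0\le x_g\le1-\delta_g\delta_{gE}$ satisfies*

$$\forall v\ne s:\quad\sum_{g\in I_v}\gamma_gx_g\ \ge\ \sum_{g\in O_v}x_g+R\cdot\mathbf 1[v=d]. \tag{5}$$

*Proof.* Each edge has a single flow variable $f_g\le\tau_g\delta_{gE}(1-\delta_g)$. Lowering $\tau_g$ until equality holds preserves feasibility. With $x_g=(1-\delta_g\delta_{gE})\tau_g$, we then have $f_g=\gamma_gx_g$ and $a_g\tau_g+f_g=x_g$. ∎

This is the generalized maximum flow problem, which can be solved in strongly polynomial time [18].

### B. Discussion

*Why the cut has a negative term.* The first sum in (4) counts the packets that enter $T$ unseen by Eve. The second counts what Eve learns when nodes inside $T$ transmit. These nodes have no randomness of their own, so every such leak is paid for by secrecy that crossed the cut earlier.

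*Why copying randomness does not help.* With one tap at an unknown location, it can be necessary to deliver the same random packets to several nodes [1], [4]. In our scheme each secret packet has a single owner. Theorem 1 shows that, for keys and known taps, no duplication or coding does better.

*Why no MDS expansion is needed.* A packet that nobody hears is still secret. The schemes of [1], [2] avoid wasting such packets by expanding the batch in advance. We recover them afterwards, by hashing the group $J=\emptyset$, and this method carries over to broadcast channels.

### C. Analysis

Clearly (a) implies (b). Appendix A shows that (d) implies (a). We prove the other two implications here.

*Why no scheme does better: (b) implies (c).* Fix a code, and list its $nN$ transmissions in time order, ordering each slot by channel. Let $X_i$ be the $i$-th input and $E_i$ be Eve's view just before it. Define

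$$\tau_g=\frac1n\sum_{i\text{ on channel }g}H(X_i\mid E_i)\in[0,1].$$

These numbers do not depend on any cut.

Fix $T\not\ni s$. Let $B_i$ be everything that the nodes of $T$ have received before transmission $i$. We track $H(B_i\mid E_i)$, which starts at zero. A public message only adds to the conditioning, so it cannot increase this quantity.

Let $Y_i$ be what $T$ obtains from transmission $i$. Let $Z_i$ be what Eve obtains from it, including the announced state. The transmission changes the tracked quantity by

$$\Delta_i=H(B_iY_i\mid E_iZ_i)-H(B_i\mid E_i)=H(Y_i\mid B_iE_iZ_i)-I(B_i;Z_i\mid E_i).$$

If the transmitter is in $T$, then $X_i$ is a function of $(B_i,E_i)$, and so $Y_i$ is a function of $(B_i,E_i,Z_i)$. Therefore, for a transmission on channel $g$,

$$\Delta_i\le\begin{cases}H(Y_i\mid Z_iE_i),&u(g)\notin T,\\[2pt] -I(X_i;Z_i\mid E_i),&u(g)\in T.\end{cases} \tag{6}$$

The erasure outcomes are independent of $(X_i,E_i)$. Hence

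$$H(Y_i\mid Z_iE_i)=b_g(T)\,H(X_i\mid E_i),\qquad I(X_i;Z_i\mid E_i)=a_g\,H(X_i\mid E_i).$$

Summing over $i$ shows that the final value $H(B\mid E)$ is at most $n$ times the right side of (4).

The keys $K_T$ can be recovered from $(B,E)$ with error probability at most $\epsilon$. The secrecy condition and Fano's inequality give

$$\log|\mathcal K_T|-\epsilon\le H(K_T\mid E)\le H(B\mid E)+1+\epsilon\log|\mathcal K_T|.$$

Divide by $n$, and let $n\to\infty$ and $\epsilon\to0$ along a sequence on which $\tau$ converges. This gives (4) for all $T$ simultaneously. ∎

*From cuts to flows: (c) implies (d).* We use the following case of the polymatroidal max-flow min-cut theorem [16], and include its short proof.

**Lemma 1.** *Let each element $e$ of a finite set have a tail $u(e)\in\mathcal V$ and a nondecreasing submodular function $\rho_e$ on the subsets of $\mathcal V\setminus\{u(e)\}$, with $\rho_e(\emptyset)=0$. Suppose that demands $d_v$ satisfy*

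$$\sum_{v\in T}d_v\le\sum_{e:\,u(e)\notin T}\rho_e(T)\qquad\text{for all }T\not\ni s.$$

*Then there are flows $f_{ev}\ge0$ from $u(e)$ to $v$, with $\sum_{v\in A}f_{ev}\le\rho_e(A)$ for all $e$ and $A$, whose net inflow at each $v\ne s$ is at least $d_v$.*

*Proof.* Suppose not. A separating hyperplane gives prices $\pi\ge0$, with $\pi_s=0$, such that

$$\sum_v\pi_vd_v>\max_f\sum_{e,v}(\pi_v-\pi_{u(e)})f_{ev}.$$

By Edmonds' greedy theorem [17], the maximum of $\sum_vc_vf_{ev}$ under the constraints for $e$ is $\int_0^\infty\rho_e(\{v:c_v>\theta\})\,d\theta$. Put $T_\theta=\{v:\pi_v>\theta\}$. The right side above is then

$$\int_0^\infty\sum_{e:\,u(e)\notin T_\theta}\rho_e(T_\theta)\,d\theta\ \ge\int_0^\infty\sum_{v\in T_\theta}d_v\,d\theta=\sum_v\pi_vd_v,$$

which is a contradiction. ∎

Apply the lemma to the pairs $e=(g,J)$, with tail $u(g)$ and

$$\rho_e(A)=\tau_g\beta_g(J)\,\mathbf 1[A\cap J\ne\emptyset],\qquad d_v=R_v+\sum_{g\in O_v}a_g\tau_g.$$

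Its hypothesis is (4), and its conclusion is (2)–(3). ∎

### D. Extensions

*Algo 2 description: secret messages.* In a point-to-point network, let a part $m_g$ of the secret flow $x_g$ consist of message packets. These are padded with a link key and repeated until acknowledged (ARQ), as in [2]. The remainder $x_g-m_g$ consists of random packets, which are hashed and forwarded as before. They supply the link key of edge $g$ and those of later edges. The LP thus selects both the message-sending and the key-creation paths.

> **Algo 2: LP for secret messages.** Maximize $R$ over nonnegative $x_g,m_g$, subject to (5) and
>
> $$\forall v\ne s:\quad\sum_{g\in I_v}m_g=\sum_{g\in O_v}m_g+R\cdot\mathbf 1[v=d], \tag{7}$$
>
> $$\forall g:\quad m_g\le\gamma_gx_g,\qquad\frac{x_g-m_g}{1-\delta_g\delta_{gE}}+\frac{m_g}{1-\delta_g}\le1. \tag{8}$$

**Theorem 2.** *For a point-to-point network with known taps and with randomness only at Alice, the optimum $R^*$ of Algo 2 satisfies*

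$$\kappa\,C_{SK}\le R^*\le C_{SM}\le C_{SK},\qquad\text{where}\quad\kappa=\min_g\frac{1-\delta_g\delta_{gE}}{1-\delta_g\delta_{gE}^2}\ \ge\ \frac{1+\sqrt{1-\max_g\delta_g}}2 .$$

*In particular, $C_{SM}$ equals the generalized maximum flow if every edge has $\delta_g=0$ or $\delta_{gE}\in\{0,1\}$.*

For a single edge with $\delta_E>0$, the ratio $C_{SM}/C_{SK}$ is exactly $\kappa$ [3]. So the constant in $C_{SM}\ge\kappa C_{SK}$ cannot be improved, and the loss does not accumulate with the size of the network. The proof is in Appendix B.

*Other channels.* Replace the erasure channels by independent memoryless channels with finite alphabets, as follows. Channel $g$ has input $X_g$ and a state $S_g$, which is independent of the input and is announced after each use. Node $v$ receives a function $Y_{gv}$ of $(X_g,S_g)$. Eve receives $Z_g$, which includes $S_g$ and otherwise has an arbitrary known law given $(X_g,S_g)$. Here we measure rates in bits.

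**Theorem 3.** *In this model, with randomness only at Alice, the set of achievable key rates is the closure of the set of nonnegative $(R_v)$ such that*

$$\sum_{v\in T}R_v\le\sum_{g:\,u(g)\notin T}H(Y_{gT}\mid Z_g,Q_g)-\sum_{g:\,u(g)\in T}I(X_g;Z_g\mid Q_g)\qquad\text{for all }T\not\ni s,$$

*for some input laws $P_{Q_gX_g}$ with finite-valued $Q_g$. Public discussion does not enlarge this set. If the channels have no state, then $C_{SM}=C_{SK}$.*

The proof is in Appendix C.

*Taps at unknown locations.* Suppose now, as in [1], that one code must be secure against every set of at most $k$ tapped edges. On the edges outside that set, $\delta_{gE}$ is replaced by $1$.

**Theorem 4.** *Fix $\eta>0$. Given an acyclic point-to-point network with $N$ edges and randomness only at Alice, and given $k$, it is NP-hard to approximate $C_{SM}$ or $C_{SK}$ against $k$ unknown taps within a factor $2^{N^{1-\eta}}$. This holds even if $\delta_g=0$ and $\delta_{gE}\in\{0,\frac12,1\}$ for all $g$.*

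The proof, in Appendix D, uses the converse part of Corollary 1.

## V. Evaluation

We solve the LPs by hand on three networks. In each, all channels are tapped and have the same parameters $\delta$ and $\delta_E$.

- *The negative term matters.* On a line of $h$ edges, $C_{SK}=\delta_E(1-\delta)\gamma^{h-1}$. Without its negative term, (4) would give $\delta_E(1-\delta)$ for every $h$. The multiple-tap LP of [1] subtracts at least a fraction $1-\delta_E$ of Bob's random packets for each tapped edge, so it returns zero once $h(1-\delta_E)\ge1$.

- *The message bounds are close.* Take the triangle $s\to d$, $s\to v\to d$, with $\delta=0.2$ and $\delta_E=0.5$. Then $\gamma=4/9$ and $C_{SK}=26/45$. Algo 2 sends $36/95$ directly and $72/415$ through the relay. Hence $0.552\le C_{SM}\le0.578$.

- *Receiver diversity slows the decay but does not stop it.* Take $h\ge2$ hops, with $w$ relays in each intermediate layer. Each transmitter has one broadcast channel to the next layer, and all erasures are independent. Summing (3) over each layer gives an upper bound, which a symmetric flow meets:

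$$C_{SK}=\delta_E(1-\delta^w)\left(\frac{\delta_E(1-\delta^w)}{1-\delta^w\delta_E}\right)^{h-2}\gamma\ \le\ \delta_E^{\,h}.$$

## VI. Appendix

We repeatedly use the following fact, which is a union bound over the nonzero combinations of rows.

**Rank bound.** A uniformly random $r\times r'$ matrix over $\mathbb F_q$ has linearly dependent rows with probability at most $q^{r-r'}$.

### A. Achievability of Algo 1

*Creating slack.* Take a solution of (1)–(3). Delete all flow into $s$, and cancel flow around directed cycles. Both operations preserve feasibility. Number the nodes by $i(v)\in\{0,\dots,|\mathcal V|-1\}$, with $i(s)=0$, so that flow goes only to higher numbers.

Let $D_v$ be the right side of (3). If $D_v=0$, then $v$ needs no key and supplies no flow, so we set $\tau_g=0$ on $O_v$. Call the other nodes $v\ne s$ *busy*.

Fix a small $\zeta>0$. For each $v$, multiply $R_v$ and all variables of the channels in $O_v$ by $(1-\zeta)^{i(v)}$. The inflow of $v$ is multiplied by at least $(1-\zeta)^{i(v)-1}$. Hence there is $\sigma>0$ such that (3) now holds with slack $\sigma$ at every busy node. As $\zeta$ is arbitrary, it suffices to achieve the scaled rates.

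*One round.* We run $t=\lfloor\sqrt n\rfloor$ rounds of $t$ slots each. Alice's buffer is an unlimited supply of independent uniform packets, and the other buffers start empty. Fix a small $\xi>0$. In each round, an active node $u$ does the following for every $g\in O_u$.

1. It removes $\lfloor\tau_gt\rfloor$ packets from its buffer and sends each once.
2. For each $J$, the packets received by exactly $J$ are combined into $r_{gJ}=\lfloor(1-\xi)\tau_g\beta_g(J)t\rfloor$ packets. The coefficients come from a fixed $r_{gJ}\times t$ matrix, using the columns of the slots in which those packets were sent. Node $u$ and all nodes of $J$ can compute the result.
3. Of these combinations, $\lfloor(1-\xi)f_{gJv}t\rfloor$ go to the buffer of each $v\in J$, and the rest go to the buffer of $u$. By (2), these assignments can be made disjoint.

All buffer sizes are deterministic. Since $\sum_J\beta_g(J)=1-a_g$, the net cost to $u$ of channel $g$ is at most

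$$t\Big(a_g\tau_g+\sum_{J,w}f_{gJw}+\xi\Big)+O(1).$$

Choose $\xi$ small compared with $\sigma$, and take $t$ large. A busy node $v$ then gains at least $(R_v+\sigma/2)t$ packets in every round in which all lower-numbered nodes are active. This holds whether or not $v$ itself is active.

*Start-up.* Let $c=\lceil2N/\sigma\rceil$, and activate node $v$ after $c\,i(v)$ rounds. At that time a busy node holds at least $Nt$ packets, which is enough for one round. Its buffer grows from round to round thereafter. At the end it holds at least $(t-c|\mathcal V|)R_vt=nR_v-o(n)$ packets, and these form $K_v$. Alice knows all the states, so she can compute every buffer.

*Secrecy.* Call the complete erasure pattern, including Eve's, *good* if the following holds for every round, every $g$ used in it, and every $J$. The matrix for $(g,J)$ has rank $r_{gJ}$ on the columns of the slots in which exactly $J$ received and Eve missed.

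Suppose that the matrices are drawn uniformly at random. If $r_{gJ}>0$, then by Hoeffding's inequality there are at least $(1-\xi/2)\tau_g\beta_g(J)t$ such slots, except with probability $e^{-\Omega(t)}$. The rank bound and a union bound show that the pattern is good with probability $1-e^{-\Omega(t)}$. We fix matrices for which this holds.

Condition on a good pattern. We claim that, after each round, all buffered packets are jointly uniform and independent of Eve's view. Assume this at the start of a round, and condition further on the packets that Eve overhears during it. The transmitted packets are distinct buffer entries, so those that she missed and those that were not sent remain jointly uniform. The outputs of each group $(g,J)$ are a surjective affine function of the missed packets of that group. Different groups are disjoint, so the claim follows.

The pattern is part of $E$. Hence the left side of the secrecy condition is at most $O(n)\Pr\{\text{not good}\}$, which tends to zero. This completes the proof of Theorem 1. ∎

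### B. Proof of Theorem 2

*Link keys.* Take a feasible point of Algo 2. For each edge $g=(u,v)$, add a virtual node $v_g$ that receives on $g$ exactly when $v$ does. Set $\tau_g=(x_g-m_g)/(1-\delta_g\delta_{gE})$. The group $\{v,v_g\}$ then yields rate

$$\gamma_g(x_g-m_g)=(1-\gamma_g)m_g+(\gamma_gx_g-m_g).$$

Assign the first summand to $v_g$, as its key rate, and the second to $v$. The total cost of the edge to $u$ is $x_g-m_g$. Subtracting (7) from (5) gives (3) at every real node other than $s$, with key rate zero.

Fix $\xi>0$. In a block of $n$ slots, Appendix A therefore creates for each edge a key of at least $(1-\xi/2)(1-\gamma_g)m_gn$ packets. This key consists of hash outputs of edge $g$, so both $u$ and $v$ know it. Given a good pattern, all these keys are jointly uniform and independent of Eve's view. By (8), at least $m_gn/(1-\delta_g)$ slots of edge $g$ remain free.

*Message sending.* Decompose $m$ into $s$–$d$ paths with rates $m_p$, discarding cycles. Run a large constant number of blocks, creating fresh link keys in each. In every block, path $p$ accepts $\lfloor(1-\xi)m_pn\rfloor$ message packets, which advance one hop per block. At most $|\mathcal V|+1$ blocks are lost in starting and finishing.

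On edge $g$, the message packets of a block are padded with $G_gK$. Here $K$ is the link key from the previous block, and $G_g$ is a fixed matrix with one row per message packet. Each padded packet is repeated in the free slots until it is acknowledged, and the receiver removes the pad. The free slots suffice except with probability $e^{-\Omega(n)}$. Packets that are not delivered in time are replaced by zero.

Without the deadline, Eve would overhear each padded packet independently with probability

$$(1-\delta_{gE})\sum_{j\ge0}(\delta_g\delta_{gE})^j=1-\gamma_g.$$

If $\gamma_g=1$ or $m_g=0$, she overhears none. Otherwise she overhears at most $(1-3\xi/4)(1-\gamma_g)m_gn$ of them, except with probability $e^{-\Omega(n)}$. By the rank bound, we can fix $G_g$ so that the corresponding rows are linearly independent, except with probability $e^{-\Omega(n)}$.

Suppose that this holds on all edges in all blocks, and that all key-creation patterns are good. The distinct padded packets that Eve overhears are then uniform, and independent of $W$ and of her other observations. The erasure patterns are independent of $W$, so $I(W;E)\le O(n)e^{-\Omega(\sqrt n)}$. Letting $\xi\to0$ and the number of blocks grow gives $R^*\le C_{SM}$.

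*The ratio.* Let $x$ be optimal in Corollary 1. Sum (5) over a set $T$ that contains $d$ and not $s$. Since $\gamma_g\le1$, the edges entering $T$ satisfy $\sum\gamma_gx_g\ge C_{SK}$. The ordinary max-flow min-cut theorem then gives a flow $m$ of value $C_{SK}$ with $m_g\le\gamma_gx_g$.

The time used in (8) is nondecreasing in $m_g$. It is therefore at most

$$\frac{x_g}{1-\delta_g\delta_{gE}}\,(1-\gamma_g+\delta_{gE})\ \le\ 1-\gamma_g+\delta_{gE}=\frac{1-\delta_g\delta_{gE}^2}{1-\delta_g\delta_{gE}}\ \le\ \frac1\kappa .$$

So $(\kappa x,\kappa m)$ is feasible, and $R^*\ge\kappa C_{SK}$. Finally, with $r=\sqrt{1-\delta}$,

$$2(1-\delta\delta_E)-(1+r)(1-\delta\delta_E^2)=(1-r)\big(1-(1+r)\delta_E\big)^2\ge0,$$

which gives the lower bound on $\kappa$. ∎

### C. Proof of Theorem 3

*Converse.* The derivation of (6) applies unchanged, because the legitimate outputs are functions of the input and the public state. Take $Q_g=(i,E_i)$ and $X_g=X_i$, with $i$ uniform over the uses of $g$. Summing (6) shows that the right side of the stated inequality is at least $H(B\mid E)/n$, for every $T$. This quantity is nonnegative, and by Fano's inequality it is at least $\sum_{v\in T}R_v-o(1)$. Hence rates of the form $\max\{R_v-o(1),0\}$ lie in the stated set.

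*Achievability.* Put $\lambda_g=I(X_g;Z_g\mid Q_g)$. Lemma 1, with

$$\rho_g(A)=H(Y_{gA}\mid Z_g,Q_g),\qquad d_v=R_v+\sum_{g\in O_v}\lambda_g,$$

gives flows $f_{gv}$. We reuse the slack and start-up arguments of Appendix A, with buffers of bits, with $\lambda_g$ in place of $a_g$, and with $\tau_g=1$ before scaling. Unused slots carry a fixed letter. It remains to replace steps 1–3. We describe the replacement for $t$ uses of one channel, and drop the index $g$.

Fix a sequence $q^t$ whose type is within $O(1/t)$ of $P_Q$. The transmitter $u$ converts $\lceil t(H(X\mid Q)+\xi)\rceil$ buffer bits into an input $X^t$ whose law is within total variation distance $e^{-\Omega(t)}$ of $\prod_jP(x_j\mid q_j)$. To do so, it discards the sequences of probability below $2^{-t(H(X\mid Q)+\xi/2)}$ and rounds the remaining probabilities. At this exponentially small cost, we may assume the product law.

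Put $Y_u=X$, and define

$$r_v=(1-\xi)f_v\quad(v\ne u),\qquad r_u=(1-\xi)\Big(H(X\mid Z,Q)-\sum_{v\ne u}f_v\Big)\ge0 .$$

Each node with $r_v>0$ maps $Y_v^t$ to $\lfloor tr_v\rfloor$ bits, using an independently drawn uniformly random function, and stores the result. The net cost to $u$ is $t(\lambda+\sum_vf_v+O(\xi))$, as the scheduling argument requires.

We show that the stored bits are jointly secret, by the usual second-moment argument for distributed hashing (compare [15]). For a nonempty set $A$ of hashing nodes, put $H_A=H(Y_A\mid Z,Q)$ and $r(A)=\sum_{v\in A}r_v$. Then $0<r(A)\le(1-\xi)H_A$. By Hoeffding's inequality, outside an event of probability $e^{-\Omega(t)}$,

$$P(y_A^t\mid z^t)\le2^{-(1-\xi/2)tH_A}\qquad\text{for all such }A.$$

Discard that event. Given $Z^t=z$, let $P_z$ be the remaining measure on the set $\mathcal K$ of hash tuples, and let $\mu_z$ be its mass.

Under the remaining measure, two independent draws of the outputs agree on $A$ with weight at most $2^{-(1-\xi/2)tH_A}$. If they agree on exactly $A$, their hash tuples collide with probability at most $2^{tr(A)}/|\mathcal K|$. Pairs that agree at no node have weight at most $\mu_z^2$, and collide with probability $1/|\mathcal K|$. By Cauchy–Schwarz,

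$$\mathbb E\,\big\|P_z-\mu_z\,\mathrm{unif}\big\|_1^2\le|\mathcal K|\,\mathbb E\sum_{k\in\mathcal K}P_z(k)^2-\mu_z^2\le\sum_{A\ne\emptyset}2^{-\xi tH_A/2}.$$

We can therefore fix hash functions whose outputs are within distance $e^{-\Omega(t)}$ of being uniform and independent of $Z^t$.

Different channels use disjoint buffer bits, and the distances add over the $O(t)$ steps of the scheme. The final keys are thus within $e^{-\Omega(t)}$ of being uniform and independent of $E$. They have $O(t^2)$ bits, so continuity of conditional entropy gives the secrecy condition. Alice can compute every buffer from her own bits and the states.

*Messages.* Without states, $K_d$ is a function of Alice's random bits alone. She can then draw these bits conditioned on $K_d=W$, declaring an error if this event is impossible. This changes the joint law of all variables by at most the distance of $K_d$ from uniform, which is $e^{-\Omega(t)}$. Hence $C_{SM}=C_{SK}$. ∎

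### D. Proof of Theorem 4

We reduce from vertex cover. The input is a graph on $\{1,\dots,\nu\}$ and an integer $r<\nu$. Let $M=\nu^c$ for a fixed integer $c>3/\eta$, and put $P=\nu(\nu+1)M$ and $w=P+1$. The network has nodes $i^-$ and $i^+$ for each vertex $i$. It has the following edges, all with $\delta_g=0$.

- *Chains.* For each $i$, there is a path of $iM$ edges from $s$ to $i^-$, and a path of $(\nu+1-i)M$ edges from $i^+$ to $d$. These $P$ edges have $\delta_{gE}=\frac12$.
- *Bundles.* For each $i$, there are $w$ parallel edges from $i^-$ to $i^+$, with $\delta_{gE}=0$.
- *Cross edges.* For each graph edge $\{i,j\}$ with $i<j$, there is an edge from $i^+$ to $j^-$, with $\delta_{gE}=1$.

The network is acyclic and has $N=O(\nu^3M)$ edges. Set $k=rw+P$.

*Suppose that a cover of size at most $r$ exists.* Let Eve tap all chains and the bundles of the cover. A path that uses a cross edge passes through the bundles of both its endpoints, so the product of its gains is $0$. Every other $s$–$d$ path has $(\nu+1)M$ chain edges, so the product of its gains is at most $2^{-(\nu+1)M}$.

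Let $\pi_v$ be the largest product of gains on a path from $v$ to $d$, with $\pi_d=1$. Then $\gamma_g\pi_v\le\pi_u$ for every edge $g=(u,v)$. Multiplying (5) by $\pi_v$ and summing over $v\ne s$ gives $R\le\pi_s\sum_{g\in O_s}x_g$. By Corollary 1,

$$C_{SM}\le C_{SK}\le\nu\,2^{-(\nu+1)M}.$$

*Suppose that no such cover exists.* Let $\mathcal P$ be the set of $s$–$d$ paths with exactly one cross edge. Then $|\mathcal P|\le\nu^2w^2$. A path through $i^+\to j^-$ has $(i+\nu+1-j)M\le\nu M$ chain edges.

Since $k<(r+1)w$, any tap set contains at most $r$ complete bundles. Some graph edge therefore has an untapped edge in the bundles of both its endpoints. So for every tap set, some path in $\mathcal P$ carries each packet past Eve unheard with probability at least $2^{-\nu M}$.

Alice sends $n/|\mathcal P|-O(1)$ independent uniform packets along each path in $\mathcal P$, by plain forwarding. Put $R=2^{-\nu M}/|\mathcal P|$ and fix $\xi>0$. For each tap set, Eve misses at least $(1-\xi)Rn$ packets, except with probability $e^{-\Omega(n)}$.

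There are finitely many tap sets. By the rank bound, there is a single matrix with $\lfloor(1-2\xi)Rn\rfloor$ rows that, for each tap set, has full row rank on the missed columns with probability $1-e^{-\Omega(n)}$. Alice draws her packets uniformly, subject to their image under this matrix being $W$. Bob recovers $W$, and $I(W;E)\to0$ for every tap set. Letting $\xi\to0$,

$$C_{SK}\ge C_{SM}\ge\frac{2^{-\nu M}}{\nu^2w^2}.$$

The two cases differ by a factor of at least $2^M/(\nu^3w^2)$. Our choice of $c$ gives $N^{1-\eta}=o(M)$, so this factor exceeds $\big(2^{N^{1-\eta}}\big)^2$ for large $\nu$. An approximation within $2^{N^{1-\eta}}$ would therefore decide vertex cover. ∎
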